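\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tR}{\tilde R}
\newcommand{\tb}{\tilde b}
\newcommand{\eps}{\epsilon}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}

\title{The Domain of Attraction of the Berkane--Tayebi GPS/IMU Observer at High Gain, and a Self-Tuning Version That Needs No Prior Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the attitude and constant gyro bias of an accelerated rigid body from GPS velocity and an inertial measurement unit (IMU) with a magnetometer, under the usual boundedness and non-collinearity assumptions. The continuous observer of Berkane and Tayebi is known to be semi-globally exponentially stable. We prove that, above explicit gain thresholds that do not depend on the initial error, it converges exponentially from its whole state space except for a closed set of codimension one. If the velocity estimate starts at the measured velocity and the velocity gain is large enough, exactly one initial error angle fails about each axis, which is the least that topology allows. We then add one scalar state that tunes the gains. For noise-free measurements, the resulting observer converges exponentially at a prescribed rate, with bounded gains, and needs no gain condition and no known bound on the bias or the motion. It does so from almost every initial condition, and from every initial condition if finitely many resets are allowed.
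\end{abstract}

\section{Introduction}
Small autonomous vehicles usually obtain their orientation from a gyroscope, an accelerometer and a magnetometer. Complementary filters \cite{Mahony} fuse these sensors by treating the accelerometer reading as a measurement of gravity, an approximation that breaks down during manoeuvres. Velocity-aided observers \cite{MartinSalaun,Hua,Roberts} use GPS velocity to reconstruct the missing inertial acceleration. With low-cost sensors, they must also estimate the gyro bias.

Berkane and Tayebi \cite{BT} gave such an observer on $SO(3)$ and proved its semi-global exponential stability. The gains required by their proof tend to infinity as the initial attitude error approaches $180^\circ$. They obtained global exponential stability by adding resets, again for sufficiently high gains and a known bound on the bias. The globally exponentially stable observer of Grip et al.\ \cite{GripGES}, whose attitude state leaves $SO(3)$, also needs gain conditions and a bias bound. The later position-aided design \cite{BTM} is semi-global. Almost global convergence for arbitrary positive gains was obtained by van Goor, Hamel and Mahony \cite{vanGoor}, but for an unbiased gyroscope. A recent tutorial \cite{Tutorial} lists the inclusion of IMU biases in its almost global framework as an open problem. Observers that estimate the gyro bias with arbitrary gains \cite{MartinSarras,ChangLee} rely on known inertial reference vectors, which an accelerated vehicle does not have.

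This paper contains two main results, both under the assumptions of \cite{BT}. Theorem~\ref{thm1} shows that the continuous observer of \cite{BT}, with the standard Lipschitz projection, is almost globally exponentially convergent once its gains exceed explicit thresholds that are independent of the initial error. The theorem also describes the exceptional set and gives mean-square exponential convergence over bounded sets of initial errors. Its corollaries show that the exceptional set is as small as possible for the natural initialization and a large velocity gain, and that the conclusion is robust to small sensor errors.

Theorem~\ref{thm2} removes the gain conditions and all prior bounds, for noise-free measurements, by means of one additional scalar state. Convergence is almost global without resets and global with them. To our knowledge, it is the first result for this problem with gyro bias that needs neither sufficiently high gains nor a known bound on the bias. Section~\ref{sec:ex} shows that no constant choice of gains in the observer of \cite{BT} works for all admissible motions.

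\section{Background and Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $[a]_\times b=a\times b$. The rotation by the angle $\theta$ about $n\in\mathbb S^2$ is $\mathcal R_a(\theta,n)$, and $|R|_I^2=\mathrm{tr}(I-R)/4$. Differential equations and inequalities hold for almost every $t$. The letter $C$ denotes constants whose value may change from line to line.

A unit quaternion $Q=(\eta,\eps)$ represents $R=I+2\eta[\eps]_\times+2[\eps]_\times^2$. One has $|R|_I=|\eps|$, $\|R_1-R_2\|\le2|Q_1-Q_2|$, and, for $r\in\R^3$,
\begin{equation}\label{quat}
|(R-I)r|=2|\eps\times r|,\qquad r\times Rr=-2(\eta I+[\eps]_\times)[r]_\times^2\eps .
\end{equation}
The equation $\dot R=[\Omega]_\times R$ lifts to
\begin{equation}\label{qkin}
\dot\eta=-\tfrac12\Omega^\top\eps,\qquad \dot\eps=\tfrac12(\eta\Omega+\Omega\times\eps).
\end{equation}

In \cite{BT} the parameter projection is specified only through its properties. We use the standard Lipschitz projection of radius $c>0$ \cite{KKK,BTM}:
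\[
\Proj_c(b,u)=u-\vartheta(b)\max\{0,b^\top u\}\frac{b}{|b|^2},\qquad
\vartheta(b)=\min\{1,\max\{0,|b|/c-1\}\},
\]
with $\Proj_c(0,u)=u$. It has the following properties.
\begin{itemize}
\item[P1.] $b^\top\Proj_c(b,u)\le0$ if $|b|\ge2c$.
\item[P2.] $(b-b')^\top\Proj_c(b,u)\le(b-b')^\top u$ if $|b'|\le c$.
\item[P3.] $|\Proj_c(b,u)|\le|u|$.
\item[P4.] $|\Proj_c(b,u)-\Proj_c(b',u')|\le|u-u'|+(3/c)|u|\,|b-b'|$.
\end{itemize}
To see P4, note that $\Proj_c(b,\cdot)$ is a convex combination of the identity and the metric projection onto a half-space. Moreover, $b/|b|$ may be replaced in the definition by $b/\max\{|b|,c\}$, which, like $\vartheta$, is bounded by $1$ and $(1/c)$-Lipschitz.

We need the classical topological obstruction \cite{Bhat} in the following form.

\begin{lemma}\label{lem}
Consider a forward complete, possibly time-varying system on $SO(3)\times Z$, with $Z$ a metric space. Suppose that its solutions depend continuously on their initial conditions and that $(I,z_*)$ is a uniformly stable equilibrium. Let $z_0:SO(3)\to Z$ be continuous. Then, for each $n\in\mathbb S^2$, there is a rotation $S=\mathcal R_a(\theta,n)$ such that the solution from $(S,z_0(S))$ does not converge to $(I,z_*)$.
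\end{lemma}
\begin{proof}
By uniform stability, the equilibrium has an open neighbourhood such that any solution visiting it keeps its attitude component in the contractible set $\{|R|_I\le1/2\}$ afterwards. If all the solutions in question converged, then by compactness all would visit this neighbourhood before a common time. The flow would then contract the loop $\theta\mapsto\mathcal R_a(\theta,n)$, $\theta\in[0,2\pi]$, which is not contractible.
\end{proof}

\section{Problem Formulation}
The attitude $R\in SO(3)$ and the inertial velocity $v\in\R^3$ obey
\begin{equation}\label{model}
\dot v=ge_3+r_a,\qquad \dot R=R[\omega]_\times ,
\end{equation}
where $ge_3$ is gravity, $r_a$ is the unknown apparent acceleration in the inertial frame, and $\omega$ is the body-frame angular velocity. The measurements are
\[
v,\qquad b_a=R^\top r_a,\qquad b_m=R^\top r_m,\qquad \omega_y=\omega+b_\omega .
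\]
Here $r_m\neq0$ is the known constant magnetic field and $b_\omega$ is the unknown constant gyro bias. We keep the assumptions of \cite{BT}, which are required for all $t\ge0$ and some $c_0,\dots,c_5>0$.

\begin{assumption}\label{a1}
$|r_m\times r_a(t)|\ge c_0|r_m|\,|r_a(t)|$.
\end{assumption}
\begin{assumption}\label{a2}
$c_1\le|r_a(t)|\le c_2$ and $|\dot r_a(t)|\le c_3$.
\end{assumption}
\begin{assumption}\label{a3}
$|\omega(t)|\le c_4$ and $|b_\omega|\le c_5$.
\end{assumption}

We seek exponentially convergent estimates of $R$, $b_\omega$ and $r_a$, with the attitude estimate on $SO(3)$. The constants $c_i$ are used to choose the gains in Section~\ref{sec:fixed}. In Section~\ref{sec:tune} they are unknown.

\section{Discussion of Previous Works}
The continuous observer of \cite{BT} is
\begin{equation}\label{obs}
\left\{\begin{aligned}
\dot{\hat v}&=ge_3+\hat Rb_a+k_v(v-\hat v)+\frac{k_R}{k_v}\hat R(\sigma_R\times b_a),\\
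\dot{\hat R}&=\hat R[\omega_y-\hat b_\omega+k_R\sigma_R]_\times,\\
\dot{\hat b}_\omega&=\Proj_c(\hat b_\omega,-k_b\sigma_R),
\end{aligned}\right.
\end{equation}
where $k_v,k_R,k_b,\rho_1,\rho_2>0$ and
\begin{equation}\label{sigma}
\sigma_R=\rho_1\,b_m\times\hat R^\top r_m+\rho_2\,b_a\times\hat R^\top\hat r_a,\qquad
\hat r_a=k_v(v-\hat v)+\hat Rb_a .
\end{equation}
The estimate $\hat r_a$ and the last term of the velocity equation come from Roberts and Tayebi \cite{Roberts}, who refined the design of Hua \cite{Hua}. Projection and resetting were used in \cite{GripTV} for known time-varying reference vectors.

The proof of \cite[Theorem 1]{BT} chooses the gains so that a given set $\{|R\hat R^\top|_I\le\varepsilon_R\}$, $\varepsilon_R<1$, is never left. It says nothing about solutions that start closer to a half-turn. The usual almost global arguments do not fill this gap. For constant reference vectors one linearizes at the undesired equilibria \cite{Mahony}, and without bias one can use the invariance of the half-turns once the translational error has vanished \cite{vanGoor}. For \eqref{obs} the error system is time-varying, the half-turns are not invariant, and the bias and acceleration errors need not vanish near them.

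We instead compare \emph{pairs} of solutions near the half-turns. Two solutions whose difference lies mainly in the rotation angle separate exponentially, so at most one of them can stay there. This is the cone method of invariant manifold theory \cite{Fenichel}, which we combine with Wa\.zewski's shooting argument \cite{Wazewski}. Our coordinates are suggested by the fact that the unperturbed complementary filter is linear in the Rodrigues vector \cite{BTfilter}.

\section{Domain of Attraction of the Fixed-Gain Observer}\label{sec:fixed}
Define the errors
\[
\tR=R\hat R^\top,\qquad \tb=b_\omega-\hat b_\omega,\qquad y=(r_a-\hat r_a)/c_2,
\]
and write $\zeta=(\tR,\tb,y)$ and $|\zeta|=|\tR|_I+|\tb|+|y|$. Let $c\ge c_5$. As in \cite{BT}, the bias estimate starts in the set preserved by the projection. The state space is thus the nine-dimensional set $\cX=\{\zeta:|\hat b_\omega|\le2c\}$, with its Riemannian volume, and we put $\cX_\varrho=\{\zeta\in\cX:|y|\le\varrho\}$. For $\tR=\mathcal R_a(\theta,n)\neq I$ we set $x=\cot(\theta/2)$. The half-turns correspond to $x=0$, and $(x,n)$ and $(-x,-n)$ describe the same rotation. Finally, let
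\[
\lambda=\frac{c_0^2\rho_1\rho_2|r_m|^2c_1^2}{\rho_1|r_m|^2+\rho_2c_1^2},\qquad
\Lambda=\rho_1|r_m|^2+\rho_2c_2^2,\qquad \kappa=\frac\Lambda\lambda\ge4,
\]
\[
\nu=\max\{c_3/c_2,\,c_4,\,3c\},\qquad K=\lambda k_R,\qquad\gamma=k_b/k_R .
\]

\begin{theorem}\label{thm1}
Consider \eqref{model}--\eqref{sigma} under Assumptions~\ref{a1}--\ref{a3}, with $c\ge c_5$. Let $0<\delta\le10^{-3}\kappa^{-2}$ and $\xi=10\kappa\delta$, and suppose that
\begin{equation}\label{gains}
\lambda k_R\ge\nu/\delta,\qquad k_v\ge\nu/\delta,\qquad k_R\ge24\kappa k_b/c .
\end{equation}
Then the equilibrium $\zeta=(I,0,0)$ is uniformly locally exponentially stable, and the following hold.
\begin{enumerate}
\item[(i)] The set $\Sigma\subset\cX$ of initial errors from which $|\zeta(t)|$ does not tend to zero is closed and has locally finite eight-dimensional Hausdorff measure. In particular, it has zero volume. From every other initial error in $\cX$, $|\zeta(t)|=O(e^{-\gamma t/8})$.
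\item[(ii)] $\Sigma\cap\cX_{4\delta}$ is the graph $x=\varphi(n,\tb,y)$ of a Lipschitz function with $|\varphi|\le\xi$, defined for all $n\in\mathbb S^2$, $|\hat b_\omega|\le2c$ and $|y|\le4\delta$.
\item[(iii)] For each $\varrho>0$ there is $C_\varrho$ such that $\int_{\cX_\varrho}|\zeta(t)|^2\,d\zeta(0)\le C_\varrho e^{-\gamma t/4}$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use repeatedly that
\[
|\tb|\le\nu,\qquad \gamma\le\nu\le\delta\min\{K,k_v\},\qquad k_R\Lambda=\kappa K,\qquad\kappa^2\delta\le10^{-3}.
\]
Let $p_m=\tR r_m-r_m$, $p_a=\tR\hat r_a-r_a$ and
\[
s=R\sigma_R=\rho_1r_m\times p_m+\rho_2r_a\times p_a .
\]
Differentiating the errors gives
\begin{align}
\dot\tR&=[\Omega]_\times\tR,\qquad\Omega=-R\tb-k_Rs,\label{eR}\\
\dot\tb&=-\Proj_c(\hat b_\omega,-k_bR^\top s),\label{eb}\\
\dot y&=-k_vy+c_2^{-1}\big((I-\tR^\top)\dot r_a+\tR^\top(r_a\times R\tb)\big).\label{ey}
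\end{align}
For \eqref{ey} we used $\hat Rb_a=\tR^\top r_a$; the term in $s$ that arises from its derivative cancels the last term of $\dot{\hat v}$.

Let $M(t)=-\rho_1[r_m]_\times^2-\rho_2[r_a]_\times^2$, $a_1=\rho_1|r_m|^2$ and $a_2=\rho_2|r_a|^2$. One eigenvalue of $M$ is $a_1+a_2$. The other two have sum $a_1+a_2$ and product at least $c_0^2a_1a_2$. Hence $\lambda I\le M\le\Lambda I$. If $(\eta,\eps)$ is a continuous quaternion lift of $\tR$, then \eqref{quat} gives
\begin{equation}\label{s}
s=2(\eta I+[\eps]_\times)M\eps-\rho_2c_2\,r_a\times\tR y .
\end{equation}
With $h=2|\eps|+|y|$, we also have $|p_m|\le|r_m|h$, $|p_a|\le c_2h$ and $|s|\le\Lambda h$.

\medskip\noindent\emph{Step 1: each solution either stays near the half-turns or approaches the identity.}
By \eqref{ey},
\begin{equation}\label{ybound}
\tfrac{d}{dt}|y|\le-k_v|y|+2\nu|\eps|+|\tb|\le-k_v(|y|-3\delta).
\end{equation}
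Together with P1, this shows that $\cX_\varrho$ is forward invariant for $\varrho\ge4\delta$, and that solutions from $\cX_\varrho$ lie in $\cX_{4\delta}$ after the time $T_0=k_v^{-1}\ln(\varrho/\delta)$.

Put $d=-R\tb+k_R\rho_2c_2\,r_a\times\tR y$. On $\cX_{4\delta}$,
\begin{equation}\label{d}
|d|\le(1+4\kappa)\delta K<5\kappa\delta K=\xi K/2 .
\end{equation}
Substituting \eqref{s} in \eqref{qkin} gives
\[
\dot\eta=k_R\eta\,\eps^\top M\eps-\tfrac12d^\top\eps,\qquad
\dot\eps=-k_R(I-\eps\eps^\top)M\eps+\tfrac12(\eta d+d\times\eps).
\]
In terms of $x=\eta/|\eps|$, $n=\eps/|\eps|$ and $q=n^\top Mn\ge\lambda$, this reads
\begin{align}
\dot x&=k_Rqx+f_x,& f_x&=-\tfrac12(1+x^2)\,n^\top d,\label{x}\\
\dot n&=k_R(qn-Mn)+f_n,& f_n&=\tfrac12\big(x(I-nn^\top)d+d\times n\big).\label{n}
\end{align}
If $\xi\le|x|\le1/\xi$, then $\xi(1+x^2)\le2|x|$. On $\cX_{4\delta}$, \eqref{d} and \eqref{x} then give $\frac{d}{dt}|x|\ge K|x|/2$. Define
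\[
\cB=\{\zeta\in\cX_{4\delta}:|\eta|\le\xi|\eps|\},\qquad
\cC=\{\zeta\in\cX_{4\delta}:|\eps|\le\xi|\eta|\}.
\]
It follows that $\cC$ is forward invariant. Moreover, a solution in $\cX_{4\delta}$ with $|\eta|\ge\xi|\eps|$ lies outside $\cB$ at all later times, keeps the sign of $\eta$, and reaches $\cC$ within the time $T_1=(4/K)\ln(1/\xi)$.

\medskip\noindent\emph{Step 2: exponential decay on $\cC$.}
On $\cC$ we may take $\eta\ge1/2$, and $\kappa h\le\kappa(2\xi+4\delta)\le1/2$. Let
\[
X=k_R|s|/\kappa,\qquad Y=k_v|y|,\qquad B=|\tb| .
\]
By \eqref{s}, $\lambda|\eps|\le|s|+\Lambda|y|$. Therefore
\begin{equation}\label{h}
h\le3\kappa(X/K+Y/k_v),\qquad \nu h\le3\kappa\delta(X+Y).
\end{equation}
Equations \eqref{eR} and \eqref{ey} give the identities
\begin{equation}\label{p}
\dot p_m=\Omega\times(r_m+p_m),\qquad
\dot p_a=-k_Rs\times r_a+\Omega\times p_a+k_vc_2\tR y,
\end{equation}
and hence
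\begin{equation}\label{sdot}
\dot s=-k_RMs+\rho_1[r_m]_\times^2R\tb+\rho_2c_2k_v\,r_a\times\tR y+f_s,
\end{equation}
where
\[
f_s=\rho_1r_m\times(\Omega\times p_m)+\rho_2r_a\times(\Omega\times p_a)+\rho_2\dot r_a\times p_a,\qquad
|f_s|\le\Lambda h(k_R|s|+2\nu).
\]
From \eqref{sdot}, $\kappa h\le1/2$ and \eqref{ybound} we obtain
\begin{equation}\label{XY}
\dot X\le K(-X/2+B+Y+2\nu h),\qquad \dot Y\le k_v(-Y+B+\nu h).
\end{equation}

For the bias we use a cross term, as in \cite{GripTV,BT}. Let $U=B^2/(2\gamma)+2\eps^\top R\tb$. By P2, the derivative of its first term is at most $k_Rs^\top R\tb$. By \eqref{qkin} and $1-\eta\le|\eps|$, we have $|2\dot\eps-\Omega|\le h|\Omega|\le h(B+\kappa X)$. By P3, $|\frac{d}{dt}(R\tb)|\le c_4B+k_b|s|\le\nu(B+\kappa X)$. Since $\Omega^\top R\tb=-B^2-k_Rs^\top R\tb$ and $B\le\nu$,
\begin{equation}\label{U}
\dot U\le-B^2+2\nu h(B+\kappa X).
\end{equation}
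Consider
\[
V=\frac{X^2}{K}+\frac{4Y^2}{k_v}+16U,\qquad V_0=\frac{X^2}{K}+\frac{4Y^2}{k_v}+\frac{8B^2}{\gamma}.
\]
We have $|V-V_0|\le16hB\le4B^2/\gamma+16\gamma h^2$, and \eqref{h} gives $16\gamma h^2\le288\kappa^2\delta(X^2/K+Y^2/k_v)$. Thus
\begin{equation}\label{VV}
V_0/2\le V\le3V_0/2 .
\end{equation}
Combine \eqref{XY} and \eqref{U} with $2XB\le X^2/4+4B^2$, $2XY\le X^2/4+4Y^2$ and $8YB\le2Y^2+8B^2$. This gives
\[
\dot V\le-\tfrac12X^2-2Y^2-4B^2+\nu h\big((4+32\kappa)X+8Y+32B\big).
\]
By \eqref{h} and $\kappa\ge4$, the last term is at most
\[
0.003\,(X+Y)(33X+2Y+8B)\le0.003\,(55X^2+24Y^2+8B^2).
\]
Consequently
\begin{equation}\label{Vdot}
\dot V\le-\tfrac14X^2-Y^2-3B^2\le-\tfrac38\gamma V_0\le-\tfrac14\gamma V .
\end{equation}
By \eqref{h} and $|s|\le\Lambda h$, the function $V_0$ is bounded above and below on $\cC$ by positive multiples of $|\zeta|^2$. Hence $|\zeta(t)|\le Ce^{-\gamma(t-t_0)/8}|\zeta(t_0)|$ whenever $\zeta(t_0)\in\cC$. This proves uniform local exponential stability.

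\medskip\noindent\emph{Step 3: an expanding cone in $\cB$.}
Take two lifted solutions in $\cB$. Write $\Delta$ for the difference of their values and a bar for the average. Set
\[
D=|\Delta x|+|\Delta n|,\qquad N=|\Delta n|+5\kappa|\Delta y|+\frac{24\kappa}{K}|\Delta\tb|,\qquad\Gamma=|\Delta x|-N .
\]
We claim that, while both solutions remain in $\cB$,
\begin{equation}\label{cone}
\Gamma(t_0)>0\quad\Longrightarrow\quad\Gamma(t)\ge e^{K(t-t_0)/2}\,\Gamma(t_0).
\end{equation}
The quaternion is the radial projection of $(x,n)$ onto the unit sphere from outside, so $\|\Delta\tR\|\le2D$. Hence $|\Delta d|\le|\Delta\tb|+\kappa K(|\Delta y|+8\delta D)$. Using $|x|\le\xi\le1/400$ and \eqref{d},
\begin{equation}\label{df}
|\Delta f_x|+|\Delta f_n|\le2\big(|\Delta d|+5\kappa\delta KD\big)\le2|\Delta\tb|+2\kappa K|\Delta y|+26\kappa\delta KD .
\end{equation}
Next, $\Delta(qx)=\bar q\Delta x+\bar x\Delta q$ with $|\Delta q|\le2\Lambda|\Delta n|$. Also $\Delta(qn)=\bar q\Delta n+\bar n\Delta q$, and $\bar n\perp\Delta n$ because both axes are unit vectors. So \eqref{x} and \eqref{n} give
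\begin{align}
\tfrac{d}{dt}|\Delta x|&\ge k_R\bar q\,|\Delta x|-20\kappa^2\delta KD-|\Delta f_x|,\label{dx}\\
\tfrac{d}{dt}|\Delta n|&\le(k_R\bar q-K)|\Delta n|+|\Delta f_n|.\label{dn}
\end{align}
On $\cB$ we have $|s|\le2\Lambda$ and $|\Delta s|\le\Lambda(3D+|\Delta y|)$. Moreover $k_b\Lambda=\gamma\kappa K$. By \eqref{ey}, P4 and the last inequality of \eqref{gains},
\begin{align}
\tfrac{d}{dt}|\Delta y|&\le-k_v|\Delta y|+4\delta KD+|\Delta\tb|,\label{dy}\\
\tfrac{d}{dt}|\Delta\tb|&\le\kappa\delta K^2(3D+|\Delta y|)+\tfrac14K|\Delta\tb|.\label{db}
\end{align}
Since $k_R\bar q\ge K$, the inequalities \eqref{df}--\eqref{db} yield $\dot\Gamma\ge k_R\bar q|\Delta x|-(k_R\bar q-K)N-P$, where
\[
P=(46\kappa+92\kappa^2)\delta KD+(2\kappa+24\kappa^2\delta)K|\Delta y|+(2+11\kappa)|\Delta\tb| .
\]
The three coefficients are strictly smaller than $K/2$, $5\kappa K/2$ and $12\kappa$, respectively. Therefore $P\le\frac K2(|\Delta x|+N)$ and
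\[
\dot\Gamma\ge(k_R\bar q-K/2)\,\Gamma,
\]
which proves \eqref{cone}. Since $\Gamma\le2\xi$ in $\cB$, any two solutions that stay in $\cB$ for all $t\ge t_0$ satisfy
\begin{equation}\label{lip}
|\Delta x(t_0)|\le N(t_0).
\end{equation}

\medskip\noindent\emph{Step 4: the solutions that stay in $\cB$.}
Fix $t_0$ and the values of $(n,\tb,y)$ at $t_0$, with $|y|\le4\delta$, and let $x(t_0)$ range over $[-\xi,\xi]$. Let $I_\pm$ be the set of values for which $\pm\eta>\xi|\eps|$ at some later time. These two sets are relatively open. By Step 1 they are disjoint and $\pm\xi\in I_\pm$. By connectedness some value belongs to neither, and its solution stays in $\cB$.

By \eqref{lip}, this value $\varphi_{t_0}(n,\tb,y)$ is unique and is a Lipschitz function of its arguments. All other solutions in $\cX_{4\delta}$ reach $\cC$ and converge. This proves (ii), with $\varphi=\varphi_0$. Comparing a solution with the one on the graph that has the same $(n,\tb,y)$ at $t_0$, we also find from \eqref{cone} that
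\begin{equation}\label{escape}
\zeta\in\cB\text{ on }[t_0,t]\quad\Longrightarrow\quad|x(t_0)-\varphi_{t_0}|\le2\xi e^{-K(t-t_0)/2}.
\end{equation}

\medskip\noindent\emph{Step 5: arbitrary initial errors.}
Let $\varrho\ge4\delta$. The right-hand sides of \eqref{eR}--\eqref{ey} are Lipschitz on the compact set $\cX_\varrho$, uniformly in time. By Gronwall's inequality, applied in both time directions, the map $\zeta(0)\mapsto\zeta(T_0)$ is bi-Lipschitz from $\cX_\varrho$ onto a subset of $\cX_{4\delta}$. The set $\Sigma\cap\cX_\varrho$ is the preimage of the graph of $\varphi_{T_0}$ under this map. It is therefore closed and has finite eight-dimensional measure. Together with Step 2, this proves (i).

Let $\tau$ be the time at which a solution enters $\cC$. By \eqref{escape}, Fubini's theorem and the bi-Lipschitz property, the initial errors in $\cX_\varrho$ with $\tau>T_0+T_1+t$ have volume at most $Ce^{-Kt/2}$. By Step 2 and the compactness of $\cX_\varrho$, we have $|\zeta(t)|^2\le Ce^{\gamma\tau/4}e^{-\gamma t/4}$ for all $t\ge0$. Since $\gamma/4<K/2$, the function $e^{\gamma\tau/4}$ is integrable over $\cX_\varrho$, and (iii) follows.
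\end{proof}

The semi-global property of \cite{BT} is recovered as follows. Given $\varepsilon_R<1$ and $\varrho$, choose $\delta$ so that $|\tR|_I\le\varepsilon_R$ implies $|\eta|\ge2\xi|\eps|$, and then fix $k_R$. As $k_v\to\infty$, the time $T_0$ tends to zero while $|\Omega|$ stays bounded on $\cX_\varrho$. For large $k_v$, the solutions from $\cX_\varrho$ with $|\tR(0)|_I\le\varepsilon_R$ are thus outside $\cB$ at $T_0$, and they converge.

In practice one sets $\hat v(0)=v(0)$ and fixes $\hat b_\omega(0)$. These initial conditions form a null set of $\cX$, so we treat them separately.

\begin{corollary}\label{cor1}
In the setting of Theorem~\ref{thm1}, fix all parameters except $k_v$. There is $k_v^*$ such that the following holds for $k_v\ge k_v^*$. For $\hat v(0)=v(0)$, every $|\hat b_\omega(0)|\le2c$ and every axis $n\in\mathbb S^2$, there is exactly one $\theta\in[0,2\pi)$ for which the observer fails to converge from $\tR(0)=\mathcal R_a(\theta,n)$.
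\end{corollary}
\begin{proof}
Here $y(0)=(I-\tR(0)^\top)r_a(0)/c_2$ is a continuous function of $\tR(0)$, so Lemma~\ref{lem} gives at least one such angle. Also $|y(t)|\le2$ for all $t$. Put $T=k_v^{-1/2}$. By \eqref{ybound}, $|y(T)|\le4\delta$ for large $k_v$.

Suppose that two angles fail. Both solutions then lie in $\cB$ for all $t\ge T$. Since $|\Omega|$ is bounded independently of $k_v$, both satisfy $|x|\le1$ on $[0,T]$ for large $k_v$. Initially $\Delta n=\Delta\tb=0$, $\Delta x\ne0$ and $|\Delta y|\le2|\Delta x|$. On $\{|x|\le1,|y|\le2\}$, the right-hand sides of \eqref{eb}, \eqref{x} and \eqref{n} have Lipschitz constants independent of $k_v$, and \eqref{dy} remains valid. By Gronwall's inequality, all differences are $O(|\Delta x(0)|)$ on $[0,T]$. Integrating the same inequalities once more gives
\[
|\Delta x(T)-\Delta x(0)|+N(T)\le C(T+e^{-k_vT})|\Delta x(0)|,
\]
with $C$ independent of $k_v$, $n$ and $\hat b_\omega(0)$. For large $k_v$ this contradicts \eqref{lip} at $t_0=T$.
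\end{proof}

By Lemma~\ref{lem}, no continuous observer on $SO(3)$ with uniformly stable error and continuous initialization can fail at fewer angles. The next corollary allows small sensor errors, such as noise, bias drift or an accelerometer offset.

\begin{corollary}\label{cor2}
In the setting of Theorem~\ref{thm1} there are $\bar w,C>0$ with the following property. Let a measurable error $w(t)$ with $\sup|w|\le\bar w$ be added to the signals $(v,b_a,b_m,\omega_y)$ supplied to the observer, and let $\zeta$ still be defined with the true signals. Then $\limsup_{t\to\infty}|\zeta(t)|\le C\sup|w|$ for all $\zeta(0)\in\cX$ outside a null set, which may depend on $w$.
\end{corollary}
\begin{proof}
The errors add terms to $\Omega$, to the right-hand side of \eqref{ey}, and to the second argument of the projection in \eqref{eb}. These terms are polynomial in $\tR$ and affine in $y$, with coefficients $O(|w|)$. For small $\bar w$, the derivative of $|y|$ remains uniformly negative on $\{|y|\ge4\delta\}$, and $|d|\le5\kappa\delta K$ remains true because \eqref{d} is strict. In Step 3, $P$ increases by $O(\bar w)(|\Delta x|+N)$, which the strict bounds on its coefficients absorb. By Steps 4 and 5, almost every solution therefore enters $\cC$ and stays there.

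On $\cC$, the gradient of $V$ with respect to $(\eps,\tb,y)$ is $O(|\zeta|)$. By P4, \eqref{Vdot} becomes $\dot V\le-\gamma V/4+C|w|\sqrt V$, which gives the bound.
\end{proof}

\section{A Self-Tuning Observer Without Prior Bounds}\label{sec:tune}
We now suppose that $c_0,\dots,c_5$ are unknown. Choose any $\bar k_v,\bar k_R,\bar k_b,\bar c,\rho_1,\rho_2>0$, put $\gamma=\bar k_b/\bar k_R$, and choose a rate $\mu\in[0,\gamma/8)$. The gains and the projection radius are driven by a scalar state $\ell\ge1$:
\begin{gather}
(k_v,k_R,k_b)=\ell\,(\bar k_v,\bar k_R,\bar k_b),\qquad c=\bar c\sqrt\ell,\label{scale}\\
\dot\ell=\min\{1,\ \ell e^{\mu t}J\},\qquad
J=\big(\rho_1|r_m-\hat Rb_m|^2+\rho_2|\hat r_a-\hat Rb_a|^2\big)^{1/2}.\label{ell}
\end{gather}
The residual $J$ is computed from the measurements and the observer state. We keep \eqref{sigma} and the last two equations of \eqref{obs}, and replace the first by
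\begin{equation}\label{vnew}
\dot{\hat v}=ge_3+\hat Rb_a+\Big(k_v+\frac{\dot\ell}{\ell}\Big)(v-\hat v)+\frac{k_R}{k_v}\hat R(\sigma_R\times b_a).
\end{equation}
This is the \emph{continuous version} of the observer. In the \emph{hybrid version}, when $\ell$ first reaches $2^j\ell(0)$, $j=1,2,\dots$, we also apply the reset
\begin{equation}\label{reset}
\hat R^+\in\operatorname*{arg\,min}_{S\in SO(3)}\big(\rho_1|r_m-Sb_m|^2+\rho_2|\hat r_a-Sb_a|^2\big),\qquad
\hat v^+=\hat v+\frac{(\hat R^+-\hat R)b_a}{k_v}.
\end{equation}
The reset leaves $\hat b_\omega$, $\ell$ and $\hat r_a$ unchanged. The minimization is Wahba's problem, which is solved by a singular value decomposition \cite{Markley}.

\begin{theorem}\label{thm2}
Consider any motion that satisfies Assumptions~\ref{a1}--\ref{a3} for some constants, with noise-free measurements, and any parameters as above. Then
\begin{equation}\label{goal}
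\sup_{t\ge0}\ell(t)<\infty\qquad\text{and}\qquad\lim_{t\to\infty}e^{\mu t}|\zeta(t)|=0
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] for the continuous version, from almost every $(\hat R,\hat v,\hat b_\omega,\ell)(0)\in SO(3)\times\R^3\times\R^3\times[1,\infty)$;
\item[(b)] for the hybrid version, from every initial condition in this set. The resets are finite in number and at least one time unit apart.
\end{enumerate}
\end{theorem}

Since $\gamma$ is free, any rate $\mu$ can be prescribed. The choice $\mu=0$ gives a time-invariant observer with asymptotic convergence. Raising a gain until a measured error decays is a classical idea in adaptive stabilization and observation \cite{Willems,Bullinger}. Two features adapt it to our problem. First, the projection radius grows more slowly than the gains, so a large $\ell$ both covers the unknown bias and enforces \eqref{gains}. Second, the saturation in \eqref{ell} makes $\ell$ independent of the other states near the half-turns, so the cone argument still applies.

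Theorem~\ref{thm2} is a convergence result. Unlike the global stability results of \cite{BT,GripGES}, which need prior bounds, it gives no uniform bound on the transient. As with other monotone adaptation laws, persistent noise can make $\ell$ drift.

\begin{proof}
The term $\dot\ell/\ell$ in \eqref{vnew} cancels the contribution of $\dot k_v$ to $\dot{\hat r}_a$. Hence \eqref{eR}--\eqref{ey} and \eqref{p} hold with the current gains and radius. We have $\ell(t)\le\ell(0)+t$ and, by P1, $|\hat b_\omega(t)|\le\max\{|\hat b_\omega(0)|,2c(t)\}$. With \eqref{ey}, this shows that solutions exist for all $t\ge0$. Since $\dot\ell\le1$, resets are at least one time unit apart.

Note that $J^2=\rho_1|p_m|^2+\rho_2|p_a|^2$. By \eqref{quat},
\[
\rho_1|p_m|^2+\rho_2|p_a+c_2\tR y|^2=4\eps^\top M\eps .
\]
Therefore
\begin{equation}\label{J}
2\sqrt\lambda\,|\eps|-\sqrt\Lambda\,|y|\le J\le\sqrt\Lambda\,h .
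\end{equation}

\medskip\noindent\emph{Step 1: if $\ell$ is bounded, then \eqref{goal} holds.}
No gain condition is available in this case. The errors and gains are bounded, and there are finitely many resets. After the last one, the derivatives of $\tR,\tb,y,p_m,p_a$ are $O(|\zeta|)$.

Suppose that $e^{\mu t_j}E_j\ge a>0$ along a sequence $t_j\to\infty$, where $E_j=|\zeta(t_j)|$. By Gronwall's inequality, $|\zeta|=O(E_j)$ on $I_j=[t_j,t_j+1]$. Call a signal \emph{negligible} if the supremum of its norm over $I_j$ is $o(E_j)$. We use the following elementary fact: a signal is negligible if its Lipschitz constant on $I_j$ is $O(E_j)$ and its integrals over the subintervals of $I_j$ are uniformly $o(E_j)$.

By \eqref{ell},
\[
\int_{I_j}\min\{1,aJ/E_j\}\,dt\le\ell(t_j+1)-\ell(t_j)\to0 .
\]
The functions $J/E_j$ are uniformly Lipschitz on $I_j$, so $J$ is negligible. Hence so are $p_m$, $p_a$ and $s$.

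Integrate the second equation of \eqref{p}. The integrals of $k_v\tR y$ over subintervals of $I_j$ are uniformly $o(E_j)$, and its Lipschitz constant is $O(E_j)$. Thus $y$ is negligible, and by \eqref{J} so is $\eps$.

Now integrate \eqref{eR}. The integrals of $[R\tb]_\times\tR$ are uniformly $o(E_j)$, and its Lipschitz constant is $O(E_j)$ because $\omega$ is bounded. Thus $\tb$ is negligible too. We conclude that $E_j=o(E_j)$, a contradiction.

\medskip\noindent\emph{Step 2: if $\ell\to\infty$, the solution eventually stays outside $\cC$.}
Set $\delta=10^{-3}\kappa^{-2}$. The gains are proportional to $\ell$, $\gamma$ is constant and $\nu=O(\sqrt\ell)$. Hence there is $\ell_*$ such that \eqref{gains}, $c\ge c_5$ and $\ell\sqrt\lambda\ge1$ hold for all $\ell\ge\ell_*$. The conditions
\begin{equation}\label{regime}
\ell\ge\ell_*,\qquad|\hat b_\omega|\le2c,\qquad|y|\le4\delta
\end{equation}
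are forward invariant. If $\ell\to\infty$, the first two eventually hold, and then so does the third, by \eqref{ybound}.

Under \eqref{regime}, the estimates in Steps 1--3 of the proof of Theorem~\ref{thm1} hold with the current parameters, with two changes caused by $\dot\ell\ge0$. The weight $24\kappa/K$ in $N$ decreases, which only increases $\dot\Gamma$; so \eqref{cone} and \eqref{lip} hold for two solutions that share the same function $\ell(\cdot)$. The terms $X^2/K$ and $4Y^2/k_v$ in $V$ are proportional to $\ell$ at fixed $\zeta$; so, by \eqref{VV}, inequality \eqref{Vdot} becomes
\[
\dot V\le\big(-\gamma/4+2\dot\ell/\ell\big)V\qquad\text{on }\cC .
\]

Consider a reset under \eqref{regime}. Taking $S=R$ in \eqref{reset} shows that $J^+\le\sqrt\Lambda|y|$. By \eqref{J}, $|\eps^+|\le\sqrt\kappa|y|\le\xi/5$. Thus
\begin{equation}\label{land}
\text{every reset under \eqref{regime} lands in }\cC .
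\end{equation}
Moreover $\sigma_R^+=0$, since this is the stationarity condition for the minimum in \eqref{reset}. Hence $X^+=0$, while $Y$ and $B$ are unchanged. By \eqref{VV}, a reset from $\cC$ gives $V^+\le3V$. At most $\log_2\ell(t)$ resets occur up to time $t$, so together they multiply $V$ by at most $\ell(t)^2$.

Suppose that the solution is in $\cC$ at some time at which \eqref{regime} holds. It then stays there, and $|\zeta(t)|^2\le CV(t)\le C\ell(t)^4e^{-\gamma t/4}$. By \eqref{ell} and \eqref{J},
\[
\dot\ell\le C(\ell(0)+t)^3e^{-(\gamma/8-\mu)t}.
\]
The right-hand side is integrable, which contradicts $\ell\to\infty$.

\medskip\noindent\emph{Step 3: conclusion.}
For the hybrid version, $\ell\to\infty$ would produce a reset under \eqref{regime}. By \eqref{land} this contradicts Step 2. So $\ell$ is bounded, and Step 1 proves (b).

For the continuous version, a solution with $\ell\to\infty$ must satisfy \eqref{regime} and stay in $\cB$ from some integer time $T$ on, since otherwise it would reach $\cC$. Let $\mathcal S_T$ be the closed set of states $(\zeta,\ell)$ at time $T$ that satisfy \eqref{regime} and whose solution stays in $\cB$. On $\cB$, \eqref{J} gives $J\ge\sqrt\lambda$. Hence $\dot\ell=1$ along every solution from $\mathcal S_T$.

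Two such solutions with the same $\ell(T)$ therefore share the function $\ell(\cdot)$ and satisfy \eqref{lip}. So for each $(n,\tb,y,\ell)$, at most one value of $x$ gives a point of $\mathcal S_T$. By Fubini's theorem, $\mathcal S_T$ is a null set. The vector field is locally Lipschitz, so the flow from time $0$ to time $T$ is bi-Lipschitz on compact sets, and the preimage of $\mathcal S_T$ is null. Taking the union over $T$, we find that $\ell$ is bounded for almost every initial condition. Step 1 then proves (a).
\end{proof}

\section{An Example of Instability With Constant Gains}\label{sec:ex}
We show that, for every choice of positive constants $k_v,k_R,k_b,\rho_1,\rho_2,c$, some motion satisfying Assumptions~\ref{a1}--\ref{a3} makes the zero error of \eqref{obs} unstable. The thresholds in Theorem~\ref{thm1} must therefore depend on the bounds on the motion, although they need not depend on the initial error.

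Let $u_1,u_2,u_3$ be a right-handed orthonormal basis with $r_m=|r_m|u_1$. Take $b_\omega=0$, a constant $r_a=|r_a|u_2$, and $R(t)=\mathcal R_a(\omega_0t,u_3)$. With $a_1=\rho_1|r_m|^2$ and $a_2=\rho_2|r_a|^2$, choose $|r_a|$ so large that
\[
\alpha:=k_b(a_2k_v-k_Ra_1^2)>0 .
\]
Near the equilibrium the projection is inactive, and the error system is smooth and autonomous in the local coordinates $(s,\beta,y)$, where $\beta=R\tb$. Put $z=\rho_2c_2u_1^\top(r_a\times y)$. By \eqref{eb}, \eqref{ey} and \eqref{sdot}, the linearization contains the closed subsystem
\begin{gather*}
\dot s_1=-k_Ra_2s_1+k_vz,\qquad\dot z=-k_vz-a_2\beta_1,\qquad\dot s_2=-k_Ra_1s_2-a_1\beta_2,\\
\dot\beta_1=-\omega_0\beta_2+k_bs_1,\qquad\dot\beta_2=\omega_0\beta_1+k_bs_2,
\end{gather*}
with components taken in the basis $(u_i)$. Its nonreal eigenvalues $p$ are the nonreal solutions of
\[
\Big(p+\frac{k_ba_2k_v}{(p+k_Ra_2)(p+k_v)}\Big)\Big(p+\frac{k_ba_1}{p+k_Ra_1}\Big)+\omega_0^2=0 .
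\]
With $\varpi=(\omega_0^2+k_ba_1)^{1/2}$, this equation is $p^2+\varpi^2+\alpha/p+O(|p|^{-2})=0$, where the remainder does not depend on $\omega_0$. For large $\omega_0$, Rouch\'e's theorem gives a root in the disc $|p-i\varpi|<1$. Dividing the equation by $p+i\varpi$ shows that this root is
\[
p=i\varpi+\frac{\alpha}{2\varpi^2}+O(\varpi^{-3}).
\]
Its real part is positive for large $\omega_0$, so the equilibrium is unstable. Theorem~\ref{thm2} applies to the same motion, with these constants as the base parameters in \eqref{scale}.

\section{Conclusion}
Under the assumptions of Berkane and Tayebi, one choice of sufficiently high gains makes their continuous observer converge exponentially from all initial errors in its state space outside a closed set of codimension one. For the natural initialization and a large velocity gain, exactly one angle per axis fails. The numerical constants in the thresholds are conservative, and we have not tried to optimize them. For noise-free measurements, one adaptive scalar removes the gain conditions and the need for prior bounds, and finitely many resets then give exponential convergence from every initial condition. Estimating an accelerometer bias, and making the adaptation robust to persistent noise, are not addressed here.

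\end{document}
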